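# Which Intensities Are Safe for Multiscale EM? An Exact Criterion for Poisson Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the multiscale EM algorithm of Nowak and Kolaczyk when its log-posterior need not be concave, as with the $1/f$ and smoothing choices of the beta prior. We ask for which true intensities every local maximum is still a good estimate. For hyperparameters greater than one and strictly positive intensities, the answer is an explicit recursion on the dyadic tree. If the recursion reaches the root, its value is exactly the worst chi-square misfit of a local maximum on noise-free data, over all imaging systems and count levels. In that case every fixed point of EM is root-$n$ consistent under every injective system. Otherwise there is an injective system under which, with probability tending to one, EM has an attracting fixed point that erases a whole dyadic block. The recursion also gives an oracle inequality for all fixed points and for averaged iterates. For Hölder intensities of order $\beta\le1$ in dimension $d$, bounded away from zero, a smoothing prior tuned to the class gives squared Hellinger risk $O(n^{-2\beta/(2\beta+d)})$ for the detector distribution, uniformly in the system, the resolution and the starting point.

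**Index Terms:** Poisson inverse problems, EM algorithm, Pólya trees, local maxima, oracle inequalities

## I. Introduction

In emission tomography and high-energy astronomy, an intensity must be recovered from photon counts that have passed through a known linear system. Nowak and Kolaczyk [1] proposed to regularize this problem by describing the intensity through its successive dyadic splits and giving each split a beta prior. The resulting EM algorithm has closed-form steps, like the unregularized algorithm [2].

The convergence analysis in [1] rests on a concavity condition, which is met by doubling the hyperparameters from each scale to the next coarser one. The priors that express spatial regularity behave differently. The $1/f$ prior discussed in [1] has constant hyperparameters, and Pólya tree priors for smooth densities have hyperparameters that grow toward the fine scales [3]. With these priors EM still runs, but it may stop at a local maximum of unknown quality.

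Concavity is a requirement on all intensities at once, whereas the data come from just one. We therefore ask: *given the prior, for which true intensities is every local maximum reliable, whatever the imaging system?*

This paper answers the question in three steps. First, we compute the worst misfit of a local maximum exactly, by one pass up the tree. The intensities for which it is finite form a convex set, and we call them safe. Second, we show that safety is necessary and sufficient for all fixed points of EM to be consistent under all injective systems. Third, we prove a risk bound that remains useful at arbitrarily fine resolution. It shows that adding a moderate flat pseudo-count to a smoothing prior makes all fixed points accurate for smooth intensities, although the prior remains nonconcave.

Section II sets up the problem and reviews earlier guarantees. Section III introduces the recursion and treats noise-free data. Sections IV and V treat consistency and risk, Section VI applies the results to the choice of hyperparameters, and Section VII concludes. Proofs are in the Appendix.

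## II. Problem Formulation

We observe independent counts $y_i\sim\mathcal P((P\lambda)_i)$, $i=1,\dots,N$. The intensity $\lambda$ has $M=2^J$ positive entries, with $J\ge1$. A *system* is a nonnegative $N\times M$ matrix $P$ with unit column sums and no zero row. The total intensity separates from the rest of the estimation problem, so we condition on $n=\sum_i y_i\ge1$. Then

$$y\sim\mathrm{Multinomial}(n,Pq),\qquad q=\lambda\Big/\sum_m\lambda_m. \tag{1}$$

The unknown $q$ lies in the open probability simplex $\Delta$. We write $u$ for the flat intensity, $u_m=1/M$.

For probability vectors, $\mathrm{KL}$ is the Kullback–Leibler divergence, $\chi^2(\mu\|\nu)=\sum\mu_i^2/\nu_i-1$, and $h^2(\mu,\nu)=\sum(\sqrt{\mu_i}-\sqrt{\nu_i})^2$. Recall that $h^2\le\mathrm{KL}\le\chi^2$ and that applying $P$ increases none of them. Quotients of vectors are taken entrywise.

### A. The Multiscale EM Algorithm

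The pixels are the leaves of a binary tree, and each node $v$ is identified with the block of pixels below it. The level of $v$ is $|v|$, with the root at level $0$. Its children are $v0,v1$ and its parent is $v^-$. For any vector $p$, let $p_v=\sum_{m\in v}p_m$. The splits of $p\in\Delta$ are $\rho_v(p)=p_{v0}/p_v$.

Splits at level $j$ have independent $\mathrm{Beta}(\alpha_j,\alpha_j)$ priors. **Throughout, $a_j=\alpha_j-1>0$**, and $a_v=a_{|v|}$. Up to a constant, the log-posterior density of the splits is $F=\ell-R$, where

$$\ell(p)=\sum_i y_i\log(Pp)_i,\qquad R(p)=-\sum_{|v|<J}a_v\log\frac{4p_{v0}p_{v1}}{p_v^2}. \tag{2}$$

The penalty $R$ is nonnegative and tends to infinity at the boundary of $\Delta$. As a function on the positive orthant it is homogeneous of degree zero.

The EM update $p\mapsto p^+$ of [1] is

$$x_m=p_m\sum_i\frac{y_iP_{i,m}}{(Pp)_i},\qquad \rho_v(p^+)=\frac{x_{v0}+a_v}{x_v+2a_v}. \tag{3}$$

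These updates ascend $F$. The concavity lemma in [1] is stated for the density of $\lambda$, which has an additional Jacobian factor. We work with $F$ throughout.

The point $p^+$ is the unique stationary point, and the maximizer, of $p'\mapsto\sum x_m\log p'_m-R(p')$ on $\Delta$. Hence the fixed points of (3) are exactly the stationary points of $F$ on $\Delta$, and they include all local maxima. We denote this set by $\mathcal F$. The map (3) is continuous, has range in a compact subset of $\Delta$, and strictly increases $F$ outside $\mathcal F$. Every limit point of every EM sequence therefore belongs to $\mathcal F$.

### B. Existing Guarantees

Without a penalty, global convergence of EM follows from the information geometry of Csiszár and Tusnády [4]; see [2]. Modrzyk, Bretin and Maxim [5] obtain an $O(1/k)$ rate for general convex penalties. For nonconvex penalties, Adly *et al.* [6] prove that a broad class of such algorithms converges to a critical point. That result does not address the statistical accuracy of the limit.

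Risk bounds and contraction rates for multiscale methods with direct data appear in [7] and [3]. With indirect data there are results for global maximizers of penalized likelihoods [8], for wavelet Galerkin estimators [9], and for Pólya tree posteriors in a linear model [10]. These do not cover the fixed points of (3).

Two general approaches do cover stationary points. Loh and Wainwright [11] assume restricted strong convexity of the loss, which an arbitrary $P$ does not provide. Closest to our approach, Obmann and Haltmeier [12] relax the gradient inequality of convexity by a tolerance that depends on the comparison point, and prove that critical points give a convergent regularization. Star-convexity [13] is a related idea. For the multiscale prior we compute such a tolerance exactly, and show that its finiteness is also necessary.

## III. Multiscale Analysis of Fixed Points: Noise-Free Data

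For $p,q\in\Delta$, put $r_v=q_v/p_v$ and

$$S(p;q)=-\langle\nabla R(p),q\rangle=\sum_{|v|<J}a_v\,(r_{v0}+r_{v1}-2r_v). \tag{4}$$

This expression is linear in $q$, and $S(p;p)=0$. Stationarity of $F$ at $\hat p$ reads $P^T(y/P\hat p)-\nabla R(\hat p)=n\mathbf 1$, where the multiplier $n$ is found by pairing with $\hat p$. Pairing with $q$ instead gives

$$\sum_i y_i\left(\frac{(Pq)_i}{(P\hat p)_i}-1\right)=-S(\hat p;q),\qquad \hat p\in\mathcal F. \tag{5}$$

The function $S$ does not involve the system, and it can be minimized over $p$ in closed form.

Fix $q$ and write $\rho_v=\rho_v(q)$. Set $E_v=0$ at the leaves. Whenever $E_w$ is defined at a non-root node $w$, define its *margin* by $A_w=a_{w^-}-E_w$. If both children of $v$ have nonnegative margins, set

$$E_v=2a_v-\left(\sqrt{A_{v0}\,\rho_v}+\sqrt{A_{v1}(1-\rho_v)}\right)^2. \tag{6}$$

We say that the recursion *reaches* $v$ if $E_v$ is defined.

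**Definition.** The intensity $q$ is *safe* if the recursion reaches the root. Its *cost* $E(q)$ is then the value at the root. Otherwise $E(q)=\infty$.

Safety can be checked in $O(M)$ operations, and it depends on the $a_j$ only through their ratios. Let $S_v$ be the part of the sum (4) over the subtree rooted at $v$.

**Lemma 1** *The infimum of $S_v(p;q)/r_v$ over $p\in\Delta$ is $-E_v$ if the recursion reaches $v$, and is $-\infty$ otherwise. If all margins strictly below $v$ are positive, the infimum is attained when the splits of $p$ at the internal nodes $w\subseteq v$ are*

$$\frac{p_{w0}}{p_w}=\frac{\sqrt{A_{w0}\rho_w}}{\sqrt{A_{w0}\rho_w}+\sqrt{A_{w1}(1-\rho_w)}}. \tag{7}$$

In particular,

$$E(q)=\sup_{p\in\Delta}\,[-S(p;q)]. \tag{8}$$

So $E$ is nonnegative and convex, and the safe intensities form a convex set containing $u$. If $R$ is convex on $\Delta$, then $E(q)\le R(q)$ and every intensity is safe. For any prior, the cost has the following meaning.

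**Theorem 1** *Let $q\in\Delta$ and take the noise-free data $y=nPq$. Then*

$$\sup_{P,\;n,\;\hat p}\ n\,\chi^2(Pq\,\|\,P\hat p)=E(q),$$

*where the supremum is over all systems $P$, all integers $n\ge1$, and all local maxima $\hat p$ of $F$. The same equality holds when $\hat p$ ranges over $\mathcal F$.*

## IV. Consistency of the Multiscale EM Algorithm

For arbitrary data, (5), (8) and $\log t\le t-1$ give

$$\ell(\hat p)\ \ge\ \ell(q')-E(q')\qquad\text{for all }\hat p\in\mathcal F,\ q'\in\Delta. \tag{9}$$

Every fixed point thus fits the data as well as any safe intensity, up to the cost of that intensity. When the truth is unsafe, a fixed point can miss part of it even as the count grows.

**Theorem 2** *Fix $J$, the hyperparameters and $q\in\Delta$, and let $y$ follow (1).*

*(a) If $q$ is safe, then for every system $P$ and every $n$,*

$$\mathbb E\sup_{\hat p\in\mathcal F}h^2(P\hat p,Pq)\le\frac{4(N-1)+2E(q)}{n}.$$

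*If $P$ is also injective, then $\sup_{\hat p\in\mathcal F}\|\hat p-q\|_1=O_{\mathbb P}(n^{-1/2})$.*

*(b) If $q$ is not safe, there are a non-root node $v$, an injective system $P$ with positive entries, and a constant $C$, all independent of $n$, with the following property. With probability tending to one as $n\to\infty$, $F$ has a nondegenerate local maximum $\hat p$ with*

$$n\,\hat p_v\le C.$$

*EM converges to $\hat p$ from every starting point in some neighborhood of $\hat p$.*

In case (b), the block $v$ emits about $nq_v$ photons, but the estimate credits it with a bounded number. This happens under one fixed system that identifies $q$.

## V. Risk at Arbitrary Resolution

Theorem 2(a) charges for every detector, so it does not reflect the smoothing done by the prior. To obtain a bound that does, let $\varphi(\tau)=\tau$ for $\tau\le1$ and $\varphi(\tau)=1+\log\tau$ for $\tau>1$. For $0<\eta\le1$ define the effective dimension

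$$\Gamma=\sum_{j=0}^{J-1}2^j\varphi(\tau_j),\qquad \tau_j=\sqrt{\frac{n}{\eta\,2^ja_j}}. \tag{10}$$

Let $d_H(p,p')=\log\max_m(p_m/p'_m)-\log\min_m(p_m/p'_m)$ be Hilbert's projective metric. For EM iterates $p^{(k)}$, write $\bar p_t=t^{-1}\sum_{k=1}^tp^{(k)}$.

**Theorem 3** *Let $y$ follow (1), for any system $P$ and any $q\in\Delta$, safe or not. Let $q'$ be safe, let $0<\eta\le1$, and put $q^\circ=(1-\eta)q'+\eta u$. Then*

$$\mathbb E\sup_{\hat p\in\mathcal F}h^2(P\hat p,Pq)\ \le\ B:=2\,\mathrm{KL}(Pq\|Pq^\circ)+\frac{2E(q')+4\Gamma}{n}. \tag{11}$$

*If the starting point, which may depend on the data, always satisfies $d_H(p^{(0)},q^\circ)\le H$, then for every $t\ge1$,*

$$\mathbb E\,h^2(P\bar p_t,Pq)\le B+2H/t.$$

The algorithm does not use $q'$ or $\eta$, so the bounds can be optimized over both.

## VI. Hyperparameter Selection

Measure the imbalance of a split by $\omega_v=1-2\sqrt{\rho_v(1-\rho_v)}$, so that $0\le\omega_v\le(2\rho_v-1)^2$. If both children of $v$ have the same value $\bar E\le a_v$, then (6) becomes

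$$E_v=2\bar E+(a_v-\bar E)\,\omega_v. \tag{12}$$

### A. The $1/f$ Prior

Let $a_j=a$ at all levels, and suppose that all splits of $q$ have the same imbalance $\omega$. By (12), the value at level $j$, if that level is reached, is $a\omega\big((2-\omega)^{J-j}-1\big)/(1-\omega)$. Hence

$$q\text{ is safe}\iff\omega\,(2-\omega)^{J-1}\le1,$$

whatever the value of $a$. On a $64\times64$ grid, where $J=12$, a texture whose splits are all $51{:}49$ is safe. One whose splits are all $52{:}48$ is not.

### B. A Smoothing Prior with a Flat Pseudo-Count

With $a_j=K2^{-j}$, the update (3) reduces to $p_m^+=(x_m+2K/M)/(n+2K)$. This prior spreads $2K$ pseudo-counts evenly over the pixels and shares no information between neighbors. Adding it to a smoothing prior, however, can make a given intensity safe.

**Lemma 2** *Let $a_j=K2^{-j}+b_j$ with $K>0$ and $b_j\ge0$. For $q\in\Delta$, let $\omega_j=\max_{|v|=j}\omega_v$. If*

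$$\sum_{j<J}2^jb_j\omega_j\ \le\ 2K\prod_{j<J}(1-\omega_j/2), \tag{13}$$

*then $q$ is safe and $E(q)\le2K$.*

Levels at which $q$ is flat contribute nothing to (13), however large their weights $b_j$ are.

Now divide $[0,1]^d$ into pixels by $J$ rounds of bisection, cycling through the coordinates. Let $q_m$ be the integral over pixel $m$ of a probability density $f$. Assume that $f\ge f_0>0$ and $|f(x)-f(x')|\le L\|x-x'\|^\beta$, where $0<\beta\le1$. Let $D$ be the least power of two with $D\ge n^{d/(2\beta+d)}$, and take

$$a_j=C_0D\,2^{-j}+nD^{-3}4^j. \tag{14}$$

**Theorem 4** *Under these assumptions, let $C_0$ be sufficiently large in terms of $(\beta,d,L,f_0)$. There is a constant $C$, depending only on these parameters and $C_0$, such that for all $n\ge2$, all $J$ and all systems $P$,*

$$\mathbb E\sup_{\hat p\in\mathcal F}h^2(P\hat p,Pq)\le C\,n^{-2\beta/(2\beta+d)}.$$

*The same risk bound holds for $\bar p_t$ if $p^{(0)}=u$ and $t\ge n/D$. From an arbitrary start in $\Delta$, it holds for the average of $p^{(2)},\dots,p^{(t+1)}$ if $t\ge(n/D)\log^2n$.*

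This is the minimax rate for direct density estimation over such classes when $f_0<1$ (see [14]), which corresponds to $P=I$ and $J\to\infty$.

For large $J$, the prior (14) has $a_{J-1}>a_{J-2}$. By (12), an intensity with a sufficiently uneven finest split is then unsafe. So $R$ is not convex, and the failure in Theorem 2(b) occurs for the same prior at rough intensities.

## VII. Conclusions and Extensions

For the multiscale beta prior, the recursion (6) decides whether every fixed point of EM is reliable for a given intensity. It gives the exact worst misfit on noise-free data, a necessary and sufficient condition for consistency of all fixed points under all injective systems, and the bias term of an oracle inequality.

Several questions remain. The systems in Theorems 1 and 2(b) are constructed for the purpose, so a particular instrument may tolerate more intensities. We do not claim that a flat start reaches the fixed point in Theorem 2(b). Theorems 3 and 4 measure error in the detector distribution, and do not give optimal reconstruction rates for a specified ill-posed operator. Finally, the choice (14) requires knowledge of the smoothness class.

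## Appendix A: Proofs

**Proof of Lemma 1:** The claim is trivial at a leaf. At an internal node, write $t=p_{v0}/p_v$. Then

$$\frac{S_v}{r_v}=-2a_v+\Big(a_v+\frac{S_{v0}}{r_{v0}}\Big)\frac{\rho_v}{t}+\Big(a_v+\frac{S_{v1}}{r_{v1}}\Big)\frac{1-\rho_v}{1-t}.$$

The two factors in parentheses depend on disjoint sets of splits of $p$, and neither depends on $t$. By induction, the infimum of each is the margin of the corresponding child, or $-\infty$ if that child is not reached.

If either infimum is negative, fix splits that make that factor negative and let the share of that child tend to zero. This gives $-\infty$. Otherwise use

$$\inf_{0<t<1}\Big(\frac Xt+\frac Y{1-t}\Big)=(\sqrt X+\sqrt Y)^2,\qquad X,Y\ge0.$$

When $X,Y>0$, the infimum is attained at $t=\sqrt X/(\sqrt X+\sqrt Y)$. □

We will also use the flat case of (4). With $\theta_v=\log(p_{v0}/p_{v1})$, direct substitution gives

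$$G(p):=S(p;u)=\sum_{|v|<J}\frac{a_v2^{-|v|}}{p_v}\;2\sinh^2(\theta_v/2). \tag{15}$$

The identity holds term by term, so $S_v(p;u)\ge0$ for every $v$.

Both lower bounds rely on the following construction.

**Lemma 3** *Let $q\in\Delta$, let $p^\circ$ be a probability vector, possibly with zeros, and let $c\in\mathbb R^M$ satisfy $\langle c,p^\circ\rangle=0<\langle c,q\rangle$. Fix a basis $g_2,\dots,g_{M-1}$ of $\{p^\circ,q\}^\perp$ with entries in $(-1,1)$. For every sufficiently small $\kappa>0$ there is an injective system $P$ with positive entries such that, with $\mu=Pq$ and $\mu^\circ=Pp^\circ$,*

$$P^T(\mu/\mu^\circ)=\mathbf 1+\kappa c, \tag{16}$$

$$\sum_i\mu_i\frac{(Pz)_i^2}{(\mu_i^\circ)^2}\ \ge\ \frac1{M-1}\sum_{k\ge2}\langle g_k,z\rangle^2\qquad\text{whenever }\sum_m z_m=0. \tag{17}$$

**Proof of Lemma 3:** Put $g_1=\delta c$, where $\delta^2\langle c,q\rangle=(M-1)\kappa$. For small $\kappa$ its entries lie in $(-1,1)$. Let $P$ have the $2(M-1)$ rows $(\mathbf 1\pm g_k)/(2M-2)$. Its entries are positive and its columns sum to one.

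Every $g_k$ is orthogonal to $p^\circ$, so $\mu^\circ$ is uniform and $\mu/\mu^\circ$ has entries $1\pm\langle g_k,q\rangle$. Summing over the two signs gives

$$P^T(\mu/\mu^\circ)=\mathbf 1+\frac1{M-1}\sum_k\langle g_k,q\rangle g_k=\mathbf 1+\kappa c.$$

In the same way, the left side of (17) equals $(M-1)^{-1}\sum_{k\ge1}\langle g_k,z\rangle^2$.

If $Pz=0$, then $z$ is orthogonal to $\mathbf 1$ and to every $g_k$. Orthogonality to the $g_k$ makes $z$ a multiple of $p^\circ$, and orthogonality to $\mathbf 1$ then gives $z=0$. □

**Proof of Theorem 1:** With $y=nPq$, identity (5) says that $n\chi^2(Pq\|P\hat p)=-S(\hat p;q)$. By (8) this is at most $E(q)$. Since $F$ has a maximum and $\chi^2\ge0$, this also settles the case $E(q)=0$.

Otherwise take any $p\in\Delta$ with $S(p;q)<0$. It suffices to produce a local maximum whose misfit is at least $-S(p;q)$. Put $p(t)=q+t(p-q)$ and $\psi(t)=-R(p(t))$, for those $t\ge0$ with $p(t)\in\Delta$. Then

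$$-S(p(t);q)=\langle\nabla R(p(t)),q-p(t)\rangle=t\psi'(t).$$

As $p(t)$ approaches the boundary, $\psi(t)\to-\infty$. Hence $\psi'(t_1)<0$ for some $t_1>1$. The function $t\psi'(t)$ vanishes at $0$, is positive at $1$, and is negative at $t_1$. It therefore attains its maximum over $[0,t_1]$ at an interior point $t_*$. There $\psi'>0$ and $\psi'+t_*\psi''=0$, so $\psi''(t_*)<0$.

Let $p^\circ=p(t_*)$ and $c=\nabla R(p^\circ)$. Then $\langle c,p^\circ\rangle=0$ and $\langle c,q\rangle\ge-S(p;q)>0$. Apply Lemma 3 with $\kappa=1/n$ for a large integer $n$. By (16), $\nabla F(p^\circ)=n\mathbf 1$, so $p^\circ$ is stationary. By (17), for $\sum z_m=0$,

$$\nabla^2F(p^\circ)[z,z]\le-\frac n{M-1}\sum_{k\ge2}\langle g_k,z\rangle^2-\nabla^2R(p^\circ)[z,z].$$

The first term vanishes only on multiples of $p^\circ-q$. On that line the second term is negative definite, because $\psi''(t_*)<0$. The second term does not depend on $n$. By compactness of the unit sphere, the sum is negative definite for large $n$.

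Thus $p^\circ$ is a local maximum, and its misfit is $\langle c,q\rangle\ge-S(p;q)$. □

For Theorem 2(b) the system must stay fixed as $n$ grows. The likelihood then supplies almost no curvature on the scale of a nearly empty block, so the curvature must come from the prior. For a non-root node $v$ and a positive vector $\xi$ on its pixels, let

$$\Psi_v(\xi)=a_{v^-}\log\xi_v+\sum_{w\subseteq v,\ |w|<J}a_w\log\frac{4\xi_{w0}\xi_{w1}}{\xi_w^2}.$$

Its gradient is homogeneous of degree $-1$, and

$$\langle\nabla\Psi_v(\xi),q\rangle=a_{v^-}\,q_v/\xi_v+S_v(\xi;q), \tag{18}$$

where the pairing is over the pixels of $v$.

**Lemma 4** *If $q$ is not safe, there are a non-root node $v$ and a positive vector $\pi$ on $v$ such that $\nabla^2\Psi_v(\pi)$ is negative definite and $\langle\nabla\Psi_v(\pi),q\rangle<0$.*

**Proof of Lemma 4:** Choose a node $v$ that is reached and has $A_v(q)<0$. Put $q^t=(1-t)u+tq$ for $0\le t\le1$. For $w$ strictly below $v$ we have $A_w(q)\ge0$. Lemma 1, (15) and linearity then give, for all $p$,

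$$a_{w^-}q^t_w/p_w+S_w(p;q^t)\ \ge\ (1-t)\,a_{w^-}u_w/p_w.$$

By Lemma 1 again, the recursion for $q^t$ reaches $w$, with $A_w(q^t)\ge(1-t)a_{w^-}u_w/q_w^t$. So it reaches $v$, and $A_v(q^t)$ is continuous on $[0,1]$. This margin equals $a_{v^-}>0$ at $t=0$ and is negative at $t=1$. Let $t_0\in(0,1)$ be its first zero.

For $0<t<t_0$, all margins of $q^t$ at or below $v$ are positive. Let $\pi$ be the minimizer (7) for $q^t$, normalized so that $\pi_v=1$. By (18) and (15),

$$\langle\nabla\Psi_v(\pi),q^t\rangle=A_v(q^t)\,q_v^t,\qquad\langle\nabla\Psi_v(\pi),u\rangle\ge a_{v^-}u_v.$$

Therefore

$$t\,\langle\nabla\Psi_v(\pi),q\rangle\le A_v(q^t)\,q^t_v-(1-t)\,a_{v^-}u_v.$$

The right side is negative for $t$ sufficiently close to $t_0$. Fix such a $t$.

It remains to check the Hessian. From here on, $A_w$ and $E_w$ refer to $q^t$. For a direction $z$, put $s_w=z_w/\pi_w$. With sums over the internal nodes $w\subseteq v$,

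$$\begin{aligned}-\nabla^2\Psi_v(\pi)[z,z]&=a_{v^-}s_v^2+\sum_wa_w\,(s_{w0}^2+s_{w1}^2-2s_w^2)\\&=A_vs_v^2+\sum_w\Big[A_{w0}s_{w0}^2+A_{w1}s_{w1}^2-(2a_w-E_w)s_w^2\Big].\end{aligned}$$

The second equality follows by comparing the coefficients of each $s_w^2$.

Write $\gamma=\pi_{w0}/\pi_w$, so that $s_w=\gamma s_{w0}+(1-\gamma)s_{w1}$. Equations (6) and (7) give

$$\frac{\gamma^2}{A_{w0}}+\frac{(1-\gamma)^2}{A_{w1}}=\frac1{2a_w-E_w}.$$

By Cauchy–Schwarz, every square bracket is nonnegative. If the whole expression vanishes, then $s_v=0$. The bracket at $v$ then forces $s_{v0}=s_{v1}=0$, and continuing down the tree gives $z=0$. □

**Proof of Theorem 2:** (a) Let $\hat y=y/n$. Inequality (9) says that $\mathrm{KL}(\hat y\|P\hat p)\le\mathrm{KL}(\hat y\|Pq)+E(q)/n$. Hence, for all $\hat p\in\mathcal F$,

$$h^2(P\hat p,Pq)\le2h^2(\hat y,P\hat p)+2h^2(\hat y,Pq)\le4\,\mathrm{KL}(\hat y\|Pq)+2E(q)/n.$$

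Now use $\mathbb E\,\chi^2(\hat y\|Pq)=(N-1)/n$. If $P$ is injective, then $\|\hat p-q\|_1\le C_P\|P\hat p-Pq\|_1\le2C_P\,h(P\hat p,Pq)$ for a constant $C_P$.

(b) Take $v$ and $\pi$ from Lemma 4. Let $c=-\nabla\Psi_v(\pi)$ on $v$ and $c=0$ elsewhere. Let $p^\circ$ be uniform on the complement of $v$. Apply Lemma 3 with one fixed $\kappa$.

On the positive orthant, consider

$$\mathcal L(\lambda)=\ell(\lambda)-\sum_m\lambda_m-R(\lambda).$$

For $p\in\Delta$ and $T>0$ we have $\mathcal L(Tp)=F(p)+n\log T-T$. A nondegenerate local maximum of $\mathcal L$ is therefore $n$ times a nondegenerate local maximum of $F$.

Write $-R=\Psi_v+\Xi$. Up to a constant, $\Xi$ is a linear combination of terms $\log\lambda_w$ with $w\not\subseteq v$. Each such $w$ has $p^\circ_w>0$, so $\Xi$ is smooth near $p^\circ$.

Put $\varepsilon=1/n$, and write $\lambda=\xi$ on $v$ and $\lambda=n\zeta$ off $v$. The equation $\nabla\mathcal L=0$ becomes

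$$P^T\frac{\hat y}{P(\varepsilon\xi,\zeta)}-\mathbf 1+\big(\nabla\Psi_v(\xi),0\big)+\varepsilon\nabla\Xi(\varepsilon\xi,\zeta)=0. \tag{19}$$

At $\varepsilon=0$ and $\hat y=\mu$, it is solved by $\xi^\circ=\pi/\kappa$ and $\zeta^\circ=p^\circ|_{v^c}$. This follows from (16) and $\nabla\Psi_v(\pi/\kappa)=\kappa\nabla\Psi_v(\pi)$.

The left side of (19) is smooth in $(\xi,\zeta,\varepsilon,\hat y)$ near this solution. Its Jacobian in $(\xi,\zeta)$ there is block triangular, with diagonal blocks $\nabla^2\Psi_v(\xi^\circ)$ and $-W$. Here $W$ is the principal submatrix of $P^T\mathrm{diag}(\mu/(\mu^\circ)^2)P$ indexed by $v^c$. The first block is negative definite by Lemma 4, and the second by injectivity of $P$.

The implicit function theorem gives a solution $(\xi,\zeta)$ for all $(\varepsilon,\hat y)$ near $(0,\mu)$, and this solution tends to $(\xi^\circ,\zeta^\circ)$ as $(\varepsilon,\hat y)\to(0,\mu)$. In the Hessian of $\mathcal L$ at the solution, multiply the rows and columns indexed by $v^c$ by $\sqrt n$. The diagonal blocks then tend to $\nabla^2\Psi_v(\xi^\circ)$ and $-W$, and the off-diagonal blocks are $O(n^{-1/2})$. So the Hessian is negative definite for $(\varepsilon,\hat y)$ near $(0,\mu)$ with $\varepsilon>0$.

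Since $\hat y\to\mu$ in probability, we obtain a nondegenerate local maximum $\hat p$ with $n\hat p_v=\xi_v\le2/\kappa$, with probability tending to one.

Finally, let $U$ be a closed ball about $\hat p$ in which $\hat p$ is the only stationary point and the unique maximizer. For small $\delta$, continuity of (3) shows that $\{p\in U:F(p)\ge F(\hat p)-\delta\}$ is mapped into $U$. By the ascent property it is mapped into itself. An EM sequence started in this set has $\hat p$ as its only possible limit point. □

**Proof of Theorem 3:** We use two lemmas. The first adapts the argument of Csiszár and Tusnády [4], keeping the term that convexity of the penalty would otherwise control.

**Lemma 5** *Fix $q^\circ\in\Delta$. Let $Q_i^p(m)=P_{i,m}p_m/(Pp)_i$ and $\Phi(p)=\sum_iy_i\,\mathrm{KL}(Q_i^{q^\circ}\|Q_i^p)$. Then $0\le\Phi(p)\le n\,d_H(p,q^\circ)$, and*

$$\ell(q^\circ)-\ell(p^+)+S(p^+;q^\circ)\le\Phi(p)-\Phi(p^+).$$

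**Proof of Lemma 5:** The bound on $\Phi$ holds because $(Pq^\circ)_i/(Pp)_i\ge\min_m q_m^\circ/p_m$.

Let $x$ and $x^\circ$ be the counts in (3) computed at $p$ and $q^\circ$. They have the same support, and both sum to $n$. Expanding $\Phi(p^+)$, and applying the log-sum inequality to $\Phi(p)$, we get

$$\ell(q^\circ)-\ell(p^+)+\Phi(p^+)=\sum_mx_m^\circ\log\frac{q^\circ_m}{p_m^+},\qquad\Phi(p)\ge\sum_mx^\circ_m\log\frac{x_m^\circ}{x_m}.$$

Subtracting and using $\log t\le t-1$ gives

$$\ell(q^\circ)-\ell(p^+)+\Phi(p^+)-\Phi(p)\le\sum_m x_m\frac{q_m^\circ}{p_m^+}-n.$$

The M-step satisfies $x/p^+-\nabla R(p^+)=n\mathbf 1$, so the right side equals $-S(p^+;q^\circ)$. □

The second lemma shows that $G$ controls overfitting. Its change-of-measure argument follows Barron and Cover [15] and Zhang [16].

**Lemma 6** *There is a random variable $Z$ with $\mathbb Ee^Z\le1$ such that, for all $p\in\Delta$ simultaneously,*

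$$\ell(p)-\ell(q)+\tfrac n2h^2(Pp,Pq)\le\eta G(p)+2\Gamma+2Z.$$

**Proof of Lemma 6:** Put $\Theta_j=\sum_{|v|=j}|\theta_v|$. By (15), the inequality $2\sinh^2(\theta/2)\ge\theta^2/2$, and Cauchy–Schwarz with $\sum_{|v|=j}p_v=1$,

$$G(p)\ge\sum_ja_j2^{-j-1}\Theta_j^2. \tag{20}$$

Take rates $0<\nu_j\le\nu_j'$, to be chosen below. We define two laws for a random $\tilde p\in\Delta$, each with independent log-splits $\tilde\theta_v$. Under $\Pi$, the variable $\tilde\theta_v$ is Laplace with center $0$ and rate $\nu_{|v|}$. Under $\Pi_p$, it is Laplace with center $\theta_v$ and rate $\nu'_{|v|}$.

The divergence for one coordinate is $\log(\nu'/\nu)-1+\nu\,\mathbb E_{\Pi_p}|\tilde\theta_v|$, and $\mathbb E_{\Pi_p}|\tilde\theta_v|\le|\theta_v|+1/\nu'$. Hence

$$\mathrm{KL}(\Pi_p\|\Pi)\le\sum_j\Big[2^j\log\frac{\nu_j'}{\nu_j}+\nu_j\Theta_j\Big]. \tag{21}$$

Let $Y(\tilde p)=\ell(\tilde p)-\ell(q)+nh^2(P\tilde p,Pq)$. For fixed $\tilde p$, taking expectation over the data gives

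$$\mathbb Ee^{Y/2}=(1-h^2/2)^ne^{nh^2/2}\le1.$$

So $Z=\log\int e^{Y/2}\,d\Pi$ satisfies $\mathbb Ee^Z\le1$. By Jensen's inequality, for every $p$,

$$\int Y\,d\Pi_p\le2\,\mathrm{KL}(\Pi_p\|\Pi)+2Z. \tag{22}$$

We next bound the left side from below. As functions of $\theta_v$, both $\log\rho_v$ and $\log(1-\rho_v)$ have second derivative at least $-1/4$. Under $\Pi_p$, the perturbation at level $j$ has mean zero and variance $2/\nu_j'^2$. Thus, for every pixel $m$,

$$\int\log\frac{\tilde p_m}{p_m}\,d\Pi_p\ge-V,\qquad V=\sum_j\frac1{4\nu_j'^2}.$$

Since $\log\frac{(P\tilde p)_i}{(Pp)_i}\ge\sum_mQ_i^p(m)\log\frac{\tilde p_m}{p_m}$, it follows that $\int\ell\,d\Pi_p\ge\ell(p)-nV$. It also follows that

$$\int h^2(P\tilde p,Pp)\,d\Pi_p\le\int\mathrm{KL}(p\|\tilde p)\,d\Pi_p\le V.$$

Using $h^2(P\tilde p,Pq)\ge\frac12h^2(Pp,Pq)-h^2(P\tilde p,Pp)$, we obtain

$$\int Y\,d\Pi_p\ge\ell(p)-\ell(q)+\tfrac n2h^2(Pp,Pq)-2nV. \tag{23}$$

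Combine (20)–(23) with the inequality

$$2\nu_j\Theta_j\le\eta a_j2^{-j-1}\Theta_j^2+\frac{2^{j+1}\nu_j^2}{\eta a_j}.$$

Writing $\nu_j^2=\eta a_j\sigma_j$ and $\nu_j'^2=\eta a_j\sigma_j'$, we find

$$\ell(p)-\ell(q)+\tfrac n2h^2(Pp,Pq)\le\eta G(p)+2Z+\sum_j2^j\Big[\frac{\tau_j^2}{2\sigma_j'}+\log\frac{\sigma'_j}{\sigma_j}+2\sigma_j\Big].$$

If $\tau_j\le1$, take $\sigma_j=\sigma_j'=\tau_j/2$. Otherwise take $\sigma_j=1/2$ and $\sigma'_j=\tau_j^2/2$. These choices do not depend on $p$, and in both cases the bracket equals $2\varphi(\tau_j)$. □

We can now prove Theorem 3. Linearity of $S$ and (8) give

$$S(p;q^\circ)=(1-\eta)S(p;q')+\eta G(p)\ge\eta G(p)-E(q').$$

Adding Lemma 5 at $p^{(k-1)}$ to Lemma 6 at $p^{(k)}$ therefore yields

$$\tfrac n2h^2(Pp^{(k)},Pq)\le\ell(q)-\ell(q^\circ)+E(q')+2\Gamma+2Z+\Phi(p^{(k-1)})-\Phi(p^{(k)}). \tag{24}$$

At a fixed point the last two terms cancel, and the remaining bound is the same for all fixed points. Since $\mathbb EZ\le0$ and $\mathbb E[\ell(q)-\ell(q^\circ)]=n\,\mathrm{KL}(Pq\|Pq^\circ)$, this proves (11).

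For the second claim, average (24) over $k=1,\dots,t$. The terms in $\Phi$ contribute at most $nH/t$, and $h^2$ is convex in its first argument. □

**Proof of Lemma 2:** Define $k_J=2K$ and $k_j=(1-\omega_j/2)k_{j+1}-2^jb_j\omega_j$. Unrolling this recursion and using (13) gives

$$k_j\ge2K\prod_{l<J}(1-\omega_l/2)-\sum_{l<J}2^lb_l\omega_l\ge0.$$

We show by backward induction that every node at level $j$ is reached, with $E_v\le\bar E_j:=2^{-j}(2K-k_j)$. This holds at $j=J$.

If it holds at $j+1$, then $\bar E_{j+1}\le K2^{-j}\le a_j$, so level $j$ is reached. The right side of (6) is nondecreasing in $E_{v0}$ and $E_{v1}$. Hence (12) gives

$$2^jE_v\le2^j\big[2\bar E_{j+1}+(a_j-\bar E_{j+1})\omega_j\big]=2K-k_{j+1}+\big(2^jb_j+k_{j+1}/2\big)\omega_j=2K-k_j.$$

At the root, $E(q)\le2K-k_0\le2K$. □

**Proof of Theorem 4:** Put $s=\beta/d\le1$, so that $n\le D^{1+2s}\le8n$. On a block at level $j$, the oscillation of $f$ is $O(2^{-sj})$.

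Obtain $q^\circ$ from $q$ by resetting to $1/2$ all splits at levels $j$ with $2^j\ge D$. Then $q^\circ\ge f_0u$, and

$$\mathrm{KL}(Pq\|Pq^\circ)\le\chi^2(q\|q^\circ)=O(D^{-2s}).$$

Let $\eta=f_0/2$ and $q'=(q^\circ-\eta u)/(1-\eta)$, so that $q'\ge(f_0/2)u$. The imbalances of $q'$ satisfy $\omega_j\le C_14^{-sj}$ when $2^j<D$, and vanish otherwise. Here $C_1$ depends only on $(\beta,d,L,f_0)$. With $b_j=nD^{-3}4^j$,

$$\sum_j2^jb_j\omega_j\le C_1nD^{-2s}\le C_1D,\qquad\prod_j(1-\omega_j/2)\ge\exp\Big(-\frac{C_1}{1-4^{-s}}\Big).$$

So (13) holds with $K=C_0D$ once $C_0$ is large enough, and Lemma 2 gives $E(q')\le2C_0D$.

Since $a_j\ge b_j$, we have $\tau_j\le\eta^{-1/2}(D/2^j)^{3/2}$. Therefore, for every $J$,

$$\Gamma\le\sum_{2^j\le D}2^j\Big(1+\tfrac12\log\tfrac1\eta+\tfrac32\log\tfrac D{2^j}\Big)+\eta^{-1/2}\sum_{2^j>D}D^{3/2}2^{-j/2}=O(D).$$

Theorem 3 now gives $B=O(D^{-2s}+D/n)=O(n^{-2\beta/(2\beta+d)})$.

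The density $f$ is bounded above and below, so $d_H(u,q^\circ)=O(1)$. This proves the claim for the flat start.

From any start, the splits of $p^{(1)}$ at level $j$ lie between $a_j/(n+2a_j)$ and $(n+a_j)/(n+2a_j)$. Hence

$$d_H(p^{(1)},u)\le\sum_j\log(1+n/a_j)\le\sum_{j\ge0}\log(1+D^34^{-j})=O(\log^2n).$$

Apply Theorem 3 with $p^{(1)}$ as the starting point and $H=O(\log^2n)$. □
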